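# Invisible Images and the Discontinuities a Finite Blur Can Hide

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the values outside the field of view are unknown, a blur erases some images completely. The bounded stabilizers of Geman and Reynolds charge such an image at most the number of its discontinuities, however large they are. We ask how small this number can be.

Fix a finite, space-invariant mask on $\mathbb Z^d$ with total weight one and at least two nonzero weights, and fix an order $k$. Among real images on a cube of side $2N+1$ that are erased by the mask and are nonzero at the center, the least number of $k$th order discontinuities has exact order $N^s$ as $N\to\infty$. The integer $s$ is the least codimension of a translated subtorus in the complex zero set of the transfer function. The underlying support bound holds for every finite system of constant-coefficient difference equations whose symbols have a common zero, and it tolerates exponentially small errors. Its proof rests on an inverse form of the Schwartz–Zippel lemma.

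In the plane we also locate the ambiguity. For large $N$ and small $m/N^2$, an erased image with $m$ discontinuities vanishes in the central half of the frame outside $O(m/N)$ lines. Finally, we bound the error of the Geman–Reynolds estimate. For integer images, rational masks, noise-free data, a fixed scale parameter, and a large enough data weight, an image with $m\ge1$ discontinuities is restored exactly outside a margin of width $O(m^{1/s})$.

**Index Terms**—Concave stabilizers, discrete unique continuation, identifiability, image deblurring, polynomial method, underdetermined systems.

## I. Introduction

### A. Invisible Images

In the restoration model of Geman and Reynolds [1], one observes $Y=\mathcal KX^0+\eta$ on a lattice $S$ and estimates $X^0$ on a larger lattice $S_0$. Those authors decline to assume periodicity or known boundary values. Consequently there are many nonzero images $v$ with $\mathcal Kv=0$ on $S$. We call them *invisible*.

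The data cannot distinguish $X^0$ from $X^0+v$, so the choice is left to the stabilizer. A quadratic stabilizer would reject $v$ if its differences were large. The stabilizer in [1] is bounded on each clique, and an invisible pattern of enormous amplitude is cheap if it disturbs few cliques. This suggests the following question.

*How many discontinuities must an image have in order to be erased by a given blur?*

Pixels near the frame may hardly be observed at all, so we require $v$ to be nonzero at the center. Counting dimensions does not settle the matter. In the plane the invisible images form a space of dimension of order $N$ for every nontrivial mask, yet the answer is of order $N$ for some masks and $N^2$ for others.

### B. Summary of Results and Methodology

Cut a finite mask into slices parallel to a subspace $U$. If all the slices vanish at one complex frequency, then a wave of that frequency, confined to $U$, is invisible. Let $s$ be the least dimension of such a subspace. The wave occupies about $N^s$ pixels.

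Our main result, Theorem 1, is that nothing sparser is possible, up to a constant factor. This holds in every dimension, for one mask or for several masks with a common zero. No symmetry, positivity, or ellipticity is assumed. Exact invisibility may be replaced by an exponentially small residual, and the pixels we find are at least exponentially small in size.

For a single real mask of total weight one, Theorem 2 converts this into a count of discontinuities of any fixed order. Theorem 3 shows that sparse invisible images in the plane are confined, away from the frame, to a few lines. Theorem 4 applies these facts to the functional of [1].

The method is to multiply the image by a polynomial $Q$. If $\mathcal Kf=0$ and $\deg Q<m$, then $\mathcal K^m(Qf)=0$, so a multiplier whose degree is a small fraction of $N$ costs only a thin margin. We show that from *any* set of lattice points, such a multiplier can cut out a piece that is dense in an affine subspace. If the original set is too small, that subspace has dimension below $s$, and it cannot carry a solution.

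### C. Related Approaches

That uniqueness of sparse solutions is governed by the sparsest null vector is a familiar principle; see Donoho and Elad [2]. Felzenszwalb [3] studies sparse recovery for the box blur. Nikolova [4] analyzes the edges of minimizers of nonconvex functionals such as that of [1].

The closest results concern discrete unique continuation. Buhovsky, Logunov, Malinnikova, and Sodin [5] proved the estimate of Theorem 1 for harmonic functions on $\mathbb Z^2$, where $s=2$. Li and Zhang [6] treated a three-term relation on the triangular lattice, and Schrödinger operators on $\mathbb Z^3$. Bou-Rabee, Cooperman, and Ganguly [7] extended [5] to periodic planar graphs by a topological argument. They also found a nonplanar network with a solution supported on a line. In higher dimensions, Krymskii [8] bounded the dimension of supports from below. Li [9] and Liu, Shi, and Zhang [10] studied relations on a simplex, and Wang [11] bounded both the growth and the Zariski dimension of supports of lattice harmonic functions.

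Each of these works uses the form of a particular operator, or planarity. Some allow variable coefficients, which we do not. We know of no earlier result giving the exponent for an arbitrary mask.

Several ingredients are borrowed. The identity $\mathcal K^m(Qf)=0$ is used, for general translation-invariant operators, by Bou-Rabee [12]. Growth estimates for Hilbert functions of finite sets appear in Nie and Wang [13]. Siegel's lemma is applied to structured sets of lattice points by Walsh [14]. Translated subtori are the exceptional subvarieties in Laurent's theorem [15]. Factors in a single monomial are the "line polynomials" of Kari and Szabados [16]. Herva and Kari [17] decompose infinite, finite-valued configurations with linearly growing support into periodic fibers, and Theorem 3 is in the same spirit.

## II. Masks and Blind Subspaces

Write $|x|$ for the maximum norm, and put $\Lambda_n=\{x\in\mathbb Z^d:|x|\le n\}$. Let $T^af(x)=f(x+a)$. A *mask* of radius $r\ge1$ is an operator $\mathcal K=P(T)$ with symbol
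$$P(z)=\sum_{a\in\Lambda_r}\gamma_az^a .$$
Zeros of symbols are always taken in $(\mathbb C\setminus\{0\})^d$. Images live on $S_0=\Lambda_N$ and data on $S=\Lambda_{N-r}$. The *depth* of a pixel $x$ is $N-|x|$.

Let $D^\alpha=\prod_i(T^{e_i}-1)^{\alpha_i}$. A *clique of order $k$* is a pair $(x,\alpha)$ with $\sum\alpha_i=k$ whose stencil lies in $S_0$. It is a *discontinuity* of $X$ if $D^\alpha X(x)\neq0$. For $d=2$ and $k\le3$, these are the cliques of [1].

*Definition 1:* Let $U$ be a linear subspace of $\mathbb R^d$. The *slices* of $P$ along $U$ are the sums $\sum_{a\in F}\gamma_az^a$, where $F$ runs over the cosets of $U$. Given symbols $P_1,\dots,P_q$, we call $U$ *blind* if all their slices have a common zero. The *blind dimension* $s$ is the least dimension of a blind subspace.

If the symbols have a common zero and are not all zero, then $1\le s\le d$. A single mask has a zero as soon as it has two nonzero weights. Only subspaces spanned by differences of points of $\Lambda_r$ need to be tested.

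*Note:* A rational subspace $U$ is blind exactly when the common zero set contains a translate of the subtorus $\{e^{\zeta}:\zeta\in U^\perp\otimes\mathbb C\}$. Thus $s$ is the least codimension of a translated subtorus in that set. For one mask in the plane, the line spanned by a primitive vector $u$ is blind exactly when $P$ has a factor $z^u-w$ with $w\ne0$.

The following examples are verified in the Appendix.

*Example 1:* The four masks used in the experiments of [1] all have $s=1$. For the $1\times30$ motion blur, an invisible image needs only 7 first-order discontinuities per 30 columns. This is fewer than a single edge crossing the frame.

*Example 2:* The uniform $5\times5$ mask has $s=1$. Deleting its four corners, which gives a small defocus disk, raises $s$ to 2.

*Example 3:* The uniform mask on $\{0,\pm e_1,\dots,\pm e_d\}$ has $s=\lfloor d/2\rfloor+1$. Hence $s$ can lie strictly between 1 and $d$.

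## III. The Size of an Invisible Image

*Theorem 1 (Support):* Let $\mathcal K_1,\dots,\mathcal K_q$ be complex masks of radius $r$, not all zero, whose symbols have a common zero. Let $s$ be their blind dimension.

a) There are constants $c>0$, depending only on $d,r,q$, and $a>0$, depending on the masks, with the following property. If $N\ge r$, $f:\Lambda_N\to\mathbb C$, $f(0)\neq0$, and
$$|\mathcal K_lf|\le e^{-aN}|f(0)|\quad\text{on }\Lambda_{N-r},\qquad l=1,\dots,q,$$
then
$$\#\{x\in\Lambda_N:|f(x)|\ge e^{-aN}|f(0)|\}\ \ge\ cN^s. \tag{3.1}$$

b) There is a function $f$ on $\mathbb Z^d$ with $f(0)=1$ and $\mathcal K_lf=0$ for all $l$ that has at most $(2N+1)^s$ nonzero values in each $\Lambda_N$. It may be taken real if the masks are real.

*Comments:*

1) For exact solutions, the bound on the support is uniform over all masks with the given $d,r,q,s$.

2) The argument must use more than the equation modulo a prime, since there solutions can live on fractals [8].

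3) The threshold in (3.1) cannot in general be raised to $e^{-o(N)}$, as the next example shows.

*Example 4:* The mask $P=\frac12z_2+\frac14+\frac14z_1^{-1}$ has $s=2$. For each $N$ it has an invisible image with $f(0)\ne0$ for which $|f|\ge e^{-t}|f(0)|$ at only $O\big(N^{3/2}(t+\log N)^{1/2}\big)$ pixels, for all $t\ge0$.

For the remaining theorems, $\mathcal K$ is one real mask with total weight one and at least two nonzero weights, and $k\ge1$ is fixed. The constants $c,C>0$ depend only on $\mathcal K$ and $k$.

*Theorem 2 (Discontinuities):*

a) Let $v$ be an image with $|\mathcal Kv|\le\delta$ on $S$. Suppose that $|D^\alpha v(x)|\le\delta$ for all but at most $m$ cliques of order $k$. Put $\rho=(m+1)^{1/s}$. Then
$$|v(x)|\le e^{C\rho}\delta\quad\text{at every pixel of depth at least }C\rho .$$

b) For $N\ge C$, the least number of $k$th order discontinuities of a real invisible image with $v(0)\neq0$ lies between $cN^s$ and $CN^s$.

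In the plane, the first possibility is $s=1$, and it includes every experiment in [1]. In that case we can still say where the ambiguity lies.

*Theorem 3 (Streaks):* Let $d=2$ and $N\ge C$. If an invisible image $v$ has $m\le cN^2$ discontinuities of order $k$, then the pixels of $\Lambda_{N/2}$ at which $v\neq0$ are covered by at most $Cm/N$ translates of blind lines.

For the masks of Example 1, these lines are rows and columns.

## IV. Restoration

Up to an additive constant, the functional of [1] is
$$\mathcal H(X)=\sum_{(x,\alpha)}\phi\big(D^\alpha X(x)/\Delta\big)+\lambda\|Y-\mathcal KX\|^2,\qquad \phi(u)=\frac{|u|}{1+|u|}.$$
The sum runs over cliques of order $k$, and $\Delta,\lambda>0$. If $X^0$ has $m$ discontinuities and $Y=\mathcal KX^0+\eta$, then $\mathcal H(X^0)\le m+\lambda\|\eta\|^2$.

*Theorem 4 (Recovery):*

a) Suppose that $\mathcal H(\hat X)\le E$ and $\mathcal H(X^0)\le E$, and put $\rho=(E+1)^{1/s}$. Then at every pixel of depth at least $C\rho$,
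$$|\hat X-X^0|\le e^{C\rho}\big(\Delta+\sqrt{E/\lambda}\big).$$

b) Suppose that the weights lie in $p^{-1}\mathbb Z$ for a positive integer $p$, and that $\eta=0$. Let $X^0$ be integer-valued with $m$ discontinuities, and let $\lambda>p^2m$. Let $\hat X$ be integer-valued with $\mathcal H(\hat X)\le\mathcal H(X^0)$, and put $m'=(2+\Delta)m$. Then $\hat X=X^0$ at every pixel of depth at least $C(m'+1)^{1/s}$. If also $d=2$, $N\ge C$, and $m'\le cN^2$, then $\hat X=X^0$ on $\Lambda_{N/2}$ outside at most $Cm'/N$ translates of blind lines.

*Comments:*

1) Both parts apply to any global minimizer over a class of images containing $X^0$, the class being integer-valued in b). Part a) also covers an annealing run that stops above the minimum.

2) Consider an integer image in the plane with $m=O(N)$, under the hypotheses of b) and with $\Delta$ fixed. With the disk of Example 2, it is restored exactly outside a margin of width $O(\sqrt N)$. With the masks of Example 1, a bounded number of rows and columns in the central half may remain wrong.

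3) By Theorem 2b), no method can recover the central pixel of every real image with $CN^s$ discontinuities.

4) The factor $e^{C\rho}$ makes a) a statement about very accurate data. It says nothing useful at the noise levels of the experiments in [1].

## V. Conclusion

For a finite space-invariant blur, one integer, found by slicing the mask, gives the order of the number of discontinuities that can be hidden in a real image reaching the center of the frame. Below that order, images with the same noise-free data agree away from the boundary. The integer depends on the algebra of the mask and not on its width, and removing four corner weights can change it. We have not estimated the constants, and we have not treated space-variant blur.

## Appendix

*Proof of Theorem 1:* For b), let $U$ be blind of dimension $s$, and let $z$ be a common zero of the slices. Put $f(x)=z^x$ on $U\cap\mathbb Z^d$ and $f=0$ elsewhere. Then $\mathcal K_lf(x)$ is $z^x$ times the value at $z$ of the slice of $P_l$ on $U-x$, so it vanishes. Some $s$ coordinates determine a point of $U$, which gives the count. For real masks, take the real part.

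Part a) requires six lemmas. For a finite set $B\subset\mathbb Z^d$ and a real $\nu\ge0$, let $h(B,\nu)$ be the dimension of the space of restrictions to $B$ of real polynomials of degree at most $\nu$. It increases in both arguments, and $1\le h(B,\nu)\le|B|$ for nonempty $B$.

Call a polynomial *integral* if it takes integer values on the lattice. For a nonzero integral $Q=\sum c_\alpha x^\alpha$ and an integer $n\ge1$, define
$$\|Q\|_n=\sum|c_\alpha|\,n^{\alpha_1+\dots+\alpha_d},\qquad \operatorname{size}_n(Q)=\max(\deg Q,\ \log\|Q\|_n).$$
Then $|Q|\le\|Q\|_n$ on $\Lambda_n$, and size is subadditive under products. Only finitely many integral polynomials have size below a given bound. If $\ell$ is an integer affine map whose components satisfy $\|\ell_i\|_{n'}\le Dn$, with $D\ge1$, and if $Q\circ\ell\ne0$, then
$$\operatorname{size}_{n'}(Q\circ\ell)\le(1+\log D)\operatorname{size}_n(Q). \tag{A.1}$$
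Lemmas 1 and 2 will also be used in dimensions below $d$.

*Lemma 1:*

a) $h(B,4\nu)\le4^dh(B,\nu)$.

b) There is $C_0=C_0(d)\ge1$ such that if $1\le L\le n$ and distinct points of $B\subset\Lambda_n$ are at distance at least $L$, then $h(B,C_0n/L)=|B|$.

*Proof:* a) Fix a monomial order that refines degree. Call a monomial standard if its restriction to $B$ is not a combination of the restrictions of smaller monomials. There are $h(B,\nu)$ standard monomials of degree at most $\nu$, and every divisor of a standard monomial is standard. Now apply the map $\alpha\mapsto(\lfloor\alpha_i/4\rfloor)_i$, which is at most $4^d$-to-one.

b) For odd $m$, the function $\psi(t)=\sin(m\arcsin t)/(mt)$ is a polynomial of degree $m-1$. It satisfies $\psi(0)=1$ and $|\psi(t)|\le\min(1,1/(m|t|))$ on $[-1,1]$. For $y\in B$, put
$$F_y(x)=\prod_i\psi\Big(\frac{x_i-y_i}{2n}\Big)^{d+1}.$$
Then $F_y(y)=1$, and summing over dyadic shells gives
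$$\sum_{x\in B\setminus\{y\}}|F_y(x)|\le\Big(\frac{2n}m\Big)^{d+1}\sum_{x\in B\setminus\{y\}}|x-y|^{-d-1}\le C(d)\Big(\frac n{mL}\Big)^{d+1}.$$
If $m$ is a large enough multiple of $n/L$, the matrix $(F_y(x))$ is strictly diagonally dominant, and hence invertible. ∎

The next lemma is a version of Siegel's lemma.

*Lemma 2:* Let $B'\subset B\subset\Lambda_n$ with $B$ nonempty, let $1\le\nu\le n$, and suppose $h(B',\nu)\le\frac12h(B,\nu)$. Then some integral polynomial of degree at most $\nu$ and size at most $(8d+2)\sqrt{\nu n}$ vanishes on $B'$ but not identically on $B$.

*Proof:* Put $W=(2en/\nu)^{d\nu}$ and $h=h(B,\nu)$, so that $h\le(\nu+1)^d\le W$. The products $\prod_i\binom{x_i}{\alpha_i}$ of degree at most $\nu$ are integral, have norm at most $W$, and span the polynomials of that degree. Choose $h$ of them that are independent on $B$. Choose also at most $h/2$ points of $B'$ such that a polynomial of degree at most $\nu$ vanishing at those points vanishes on $B'$.

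Let $I=\lfloor3W^2\rfloor+1$, and form the $I^h$ combinations with coefficients in $\{1,\dots,I\}$. At the chosen points they have at most $(3IW^2)^{h/2}<I^h$ different vectors of values. Two combinations therefore agree there. Their difference vanishes on $B'$, does not vanish identically on $B$, and has norm at most $4W^4$. Finally, use $\log(2et)\le2\sqrt t$ for $t\ge1$. ∎

The Schwartz–Zippel lemma says that a polynomial of low degree vanishes on a small part of a grid. We need a converse: a lattice set with this property is nearly as rich as a grid in its affine span.

*Lemma 3:* There is $A=A(d)\ge1$ with the following property. Let $0\le j\le d$ and $M\ge2$. Let $\mu$ be a probability measure on $\Lambda_n\subset\mathbb Z^j$ whose support $B$ affinely spans $\mathbb R^j$. Suppose that
$$\mu(R=0)\le M\operatorname{size}_n(R)/n \tag{A.2}$$
for every integral $R$ not vanishing identically on $B$. Then $h(B,\nu)\ge\nu^j/(2\,d!)$ for $\nu=n/M^A$.

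*Proof:* We claim that there is $A_j$ such that, if $n\ge M^{A_j}$, no nonzero integral polynomial of size at most $n/M^{A_j}$ vanishes on $B$.

The claim implies the lemma. The cases $j=0$ and $\nu<1$ are trivial. Otherwise, take $A$ so large that $(8d+2)M^{-A/2}\le M^{-A_j}$ for all $j\le d$ and $M\ge2$. Lemma 2, applied to $B\subset\Lambda_n$, then forces
$$h(B,\nu)>\tfrac12h(\Lambda_n,\nu)\ge\nu^j/(2\,j!).$$

We prove the claim by induction on $j$. It is clear for $j=0$, so let $j\ge1$. Below, implied constants depend only on $d$ and the earlier exponents, and $A_j$ is chosen last.

*Step 1: A frequent difference.* Put $L=\lceil C'M^2\rceil$, where $C'=C'(d)$ is large. We may assume $C_0\le L\le n$. Let $E$ consist of the points of $B$ that are at distance at least $L$ from all other points of $B$. Suppose that $\mu(E)\ge\frac12$.

If $|E|\ge2$, let $E'$ consist of the $\lfloor|E|/2\rfloor$ heaviest points of $E$, so that $\mu(E')\ge\frac16$. By Lemma 1b), Lemma 2 applies to $E'\subset E$ in degree $C_0n/L$. If $|E|=1$, apply Lemma 2 in the same degree to $E\subset E\cup\{y\}$, where $y$ is another point of $B$. In both cases we obtain a polynomial of size $O(n/\sqrt L)$ that vanishes on mass at least $\frac16$ but not on all of $B$. For large $C'$, this contradicts (A.2).

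Hence $\mu(E)<\frac12$. By pigeonholing, there is a nonzero $v\in\mathbb Z^j$ with $|v|<L$ and
$$\mu\{x:x+v\in B\}\ge\theta:=\tfrac12(2L)^{-j}.$$

*Step 2: Vanishing along lines.* Suppose that a nonzero integral $G$ of size $m\le n/M^{A_j}$ vanishes on $B$. For large $A_j$ we have $mL\le n$ and $2Mm/n<\theta$. By (A.1), each translate $G_t=G(\cdot+tv)$, with $t=0,\dots,\deg G$, has size at most $2m$.

If $t<\deg G$ and $G_t$ vanishes on $B$, then $G_{t+1}$ vanishes on mass at least $\theta$. By (A.2), it vanishes on all of $B$. So for $x\in B$, the polynomial $t\mapsto G(x+tv)$ has more than $\deg G$ zeros. It follows that $G$ vanishes on $B+\mathbb Rv$.

*Step 3: Projection.* Let $v_0$ be a primitive vector parallel to $v$. Applying Bézout's identity to successive pairs of coordinates, complete it to a basis $u_1,\dots,u_{j-1},v_0$ of $\mathbb Z^j$ whose matrix and inverse matrix have entries bounded by $M^{O(1)}$. Let $\pi$ give the first $j-1$ coordinates in this basis. Choose an integer $D\le M^{O(1)}$ with $\|\pi_i\|_n\le n':=Dn$ for all $i$.

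The image of $\mu$ under $\pi$ lives on $\Lambda_{n'}$, and its support affinely spans $\mathbb R^{j-1}$. By (A.1), it satisfies (A.2) with $n'$ and $M'=DM$ in place of $n$ and $M$.

Since $G\ne0$, for some integer $0\le t\le\deg G$ the polynomial
$$G'(y)=G\Big(\sum y_iu_i+tv_0\Big)$$
is nonzero. It is integral, and it vanishes on $\pi(B)$ by Step 2. By (A.1), $\operatorname{size}_{n'}(G')\le M^{O(1)}m$. For large $A_j$, this is at most $n'/M'^{A_{j-1}}$, and also $n'\ge M'^{A_{j-1}}$. This contradicts the induction hypothesis. ∎

We can now cut a flat piece out of an arbitrary set.

*Lemma 4:* For $0<\tau<1$ there is $\epsilon=\epsilon(d,\tau)>0$ with the following property. For every $n$ and every nonempty $B_0\subset\Lambda_n$, there is an integral $Q$ of size at most $\tau n$ such that $B=B_0\cap\{Q\ne0\}$ is nonempty and
$$h(B,\tau n)\ge\epsilon n^j,$$
where $j$ is the dimension of the affine span of $B$.

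*Proof:* Put $b=1/(2Ad)$. For a nonempty $B\subset\Lambda_n$ whose span has dimension $j$, define
$$\sigma(B)=\frac{|B|}{(2n+1)^j}\in(0,1],\qquad \Psi(B)=j+\sigma(B)^b .$$
Among integral $Q$ for which $B_Q=B_0\cap\{Q\neq0\}$ is nonempty, choose one minimizing
$$\operatorname{size}_n(Q)+\frac{\tau n}{d+1}\Psi(B_Q).$$
Comparison with the constant 1 shows that $\operatorname{size}_n(Q)\le\tau n$. Write $B=B_Q$ and $\sigma=\sigma(B)$.

Let an integral $R$ vanish on a fraction $\theta<1$ of $B$. If $B_{QR}$ has the same span as $B$, then
$$\Psi(B)-\Psi(B_{QR})=\sigma^b\big(1-(1-\theta)^b\big)\ge b\theta\sigma^b .$$
If its span is smaller, then $\Psi(B_{QR})\le j$, and the difference is at least $\sigma^b$. In either case, comparing $Q$ with $QR$ gives
$$\operatorname{size}_n(R)\ge\frac{\tau n}{d+1}\,b\theta\sigma^b .$$
So the uniform measure on $B$ satisfies (A.2) with $M=M_0\sigma^{-b}$, where $M_0=(d+1)/(b\tau)\ge2$.

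Project onto $j$ coordinates that parametrize the span of $B$. This preserves (A.2) and cannot increase $h$. Lemma 3 then yields
$$3^d\sigma n^j\ge|B|\ge h(B,n/M^A)\ge\frac{n^jM^{-Ad}}{2\,d!}=\frac{n^jM_0^{-Ad}\sigma^{1/2}}{2\,d!}. \tag{A.3}$$
Comparing the two ends, we see that $\sigma$ is bounded below in terms of $d$ and $\tau$ alone. Since $n/M^A\le\tau n$, the last inequality in (A.3) gives the result. ∎

The remaining two lemmas concern the masks. Let $\Gamma\ge1$ bound the sum of the absolute weights of each mask.

*Lemma 5:* If $\mathcal K$ is one of the masks, $m\ge1$, and $\deg Q<m$, then
$$|\mathcal K^m(Qf)(x)|\le(3\Gamma)^m\max_{x+\Lambda_{mr}}|Q|\ \max_{x+\Lambda_{(m-1)r}}|\mathcal Kf| .$$

*Proof:* This is clear for $m=1$. For $m>1$, apply $\mathcal K^{m-1}$ to the identity
$$\mathcal K(Qf)=Q\,\mathcal Kf+\sum_a\gamma_a(T^aQ-Q)\,T^af .$$
The first term contributes at most $\Gamma^{m-1}$ times the product of the maxima. Each $T^aQ-Q$ has degree below $m-1$, so by induction the sum contributes at most $2\Gamma(3\Gamma)^{m-1}$ times that product. ∎

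*Lemma 6:* There are $C_1=C_1(d,r,q)$ and a constant $C_2$, depending on the masks, such that the following holds. If $g$ is supported on a coset of a subspace $U$ with $\dim U<s$, then for all $x$ and all integers $m\ge1$,
$$|g(x)|\le e^{C_2m}\max_l\ \max_{x+\Lambda_{C_1m}}|\mathcal K_l^mg| .$$

*Proof:* We use the effective Nullstellensatz [18]. It states that if complex polynomials of degree at most $D$ in $d+1$ variables have no common zero, then 1 is a combination of them with polynomial coefficients whose degrees are bounded in terms of $d$ and $D$.

The slices along $U$ have no common zero with nonzero coordinates. Clear their denominators and adjoin the polynomial $1-z_0z_1\cdots z_d$. After substituting for $z_0$, we obtain 1 as a combination of the slices, with Laurent polynomial coefficients of radius bounded in terms of $d$ and $r$. There are only finitely many partitions of $\Lambda_r$. Hence the weights of these coefficients may be bounded independently of $U$.

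For $\xi\in U^\perp$, define the twist $P_l^\xi(z)=\sum_a\gamma_{l,a}e^{\mathrm i\xi\cdot a}z^a$. The function $e^{\mathrm i\xi\cdot x}$ is constant on the support of $g$, so
$$|P_l^\xi(T)^mg|=|\mathcal K_l^mg|. \tag{A.4}$$

Let $J\le(2r+1)^d$ be the number of cosets of $U$ that meet $\Lambda_r$. On each of them, $e^{\mathrm i\xi\cdot a}$ is a constant. When $\xi$ is uniform in a large ball of $U^\perp$, the phase difference of two distinct cosets is nearly uniform modulo $2\pi$. A union bound therefore gives a $\xi$ for which these $J$ constants are pairwise at least $J^{-2}$ apart. Inverting a Vandermonde matrix expresses each slice of $P_l$ through the twists $P_l^{t\xi}$, $0\le t<J$, with bounded coefficients.

Thus $1=\sum_{i\le qJ}b_i\tilde P_i$, where the $\tilde P_i$ are twists and the $b_i$ have bounded radius and weights. Raise this identity to the power $qJm$. Every term of the expansion contains some $\tilde P_i^m$, so
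$$1=\sum_iB_i\tilde P_i^m,$$
where the $B_i$ have radius at most $C_1m$ and total absolute weight at most $e^{C_2m}$. Apply this identity to $g$ and use (A.4). ∎

We now finish the proof of Theorem 1a). Choose $\tau>0$ so small that $\kappa=2(C_1+r)\tau$ satisfies $2d\kappa4^d\le\frac12$. Take $\epsilon=\epsilon(d,\tau/2)$ from Lemma 4, and decrease it if necessary so that $\tau\epsilon^{-1/d}\ge2$. These constants depend only on $d,r,q$. Fix
$$a>\big(C_2+\log(6\Gamma)+8d+3\big)/\kappa. \tag{A.5}$$
Normalize $f(0)=1$, and put
$$A_n=\{x\in\Lambda_n:|f(x)|\ge e^{-an}\},\qquad n\le N.$$
These sets increase with $n$ and contain the origin. Suppose, for a contradiction, that $|A_N|<\epsilon N^s$.

*Choice of scale.* Let $n\le N$ be the least positive integer for which
$$h_0:=h(A_n,2\tau n)<\epsilon n^s .$$
Since $h_0\ge1$, we have $\tau n\ge2$. Put $n'=\lfloor(1-\kappa)n\rfloor$, so that $(1-2\kappa)n\le n'<n$. By minimality,
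$$h(A_{n'},2\tau n)\ge\epsilon n'^s\ge(1-2d\kappa)h_0. \tag{A.6}$$

*Removal of the margin.* Consider the real polynomials of degree at most $\tau n$ that vanish on $A_{n'}$. Let $Z$ be the set of points of $A_n$ at which at least one of them is nonzero. A generic one, $G$, is nonzero at every point of $Z$ and vanishes on $A_n\setminus Z$.

Multiplication by $G$ embeds the restrictions to $Z$ of polynomials of degree at most $\tau n$ into the restrictions to $A_n$ of those polynomials of degree at most $2\tau n$ that vanish on $A_{n'}$. By (A.6) and Lemma 1a),
$$h(Z,\tau n)\le2d\kappa h_0\le\tfrac12h(A_n,\tau n/2).$$
Lemma 2 now provides an integral $Q_0$, of degree at most $\tau n/2$ and size at most $(8d+2)n$, that vanishes on $Z$ but not identically on $A_n$.

*A flat piece.* Apply Lemma 4, with $\tau/2$, to $A_n\cap\{Q_0\neq0\}$. Multiply the resulting polynomial by $Q_0$ to obtain an integral $Q$ with
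$$\deg Q\le\tau n,\qquad \|Q\|_n\le e^{(8d+3)n}.$$
The set $B=A_n\cap\{Q\ne0\}$ is nonempty and disjoint from $Z$. The dimension $j$ of its span satisfies $\epsilon n^j\le h_0<\epsilon n^s$, so $j<s$.

If $Q$ vanished on $A_{n'}$, the definition of $Z$ would give $B\subset Z$, which is impossible. So there is a point $x\in A_{n'}\cap B$. Since $Q$ is integral,
$$|Q(x)f(x)|\ge e^{-an'}.$$

*The contradiction.* Let $g=Qf$ on $B$ and $g=0$ elsewhere. Then $|g-Qf|\le\|Q\|_ne^{-an}$ on $\Lambda_n$. Put $m=\lfloor\tau n\rfloor+1\le2\tau n\le n$. Since $|\mathcal K_lf|\le e^{-an}$ on $\Lambda_{n-r}$, Lemma 5 gives
$$|\mathcal K_l^mg|\le2(3\Gamma)^m\|Q\|_ne^{-an}\quad\text{on }\Lambda_{n-mr}.$$
This cube contains $x+\Lambda_{C_1m}$, because $(C_1+r)m\le\kappa n$. Lemma 6 therefore yields
$$e^{-an'}\le|g(x)|\le\exp\big((C_2+\log(6\Gamma)+8d+3)n-an\big).$$
As $n-n'\ge\kappa n$, this contradicts (A.5). Hence (3.1) holds with $c=\epsilon$. ∎

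*Proof of Theorem 2:* Since the total weight is one, $1-P$ belongs to the ideal generated by the $z_i-1$. Expanding $(1-P)^k$ gives fixed Laurent polynomials $B,B_\alpha$ with
$$1=BP+\sum_{\alpha_1+\dots+\alpha_d=k}B_\alpha\prod_i(z_i-1)^{\alpha_i}.$$
Apply this identity to $v$. For some $C_3\ge1$, we find that
$$|v|\le C_3\delta\quad\text{at all but at most }C_3m\text{ pixels of depth at least }C_3. \tag{A.7}$$

Let $c$ and $a$ be as in Theorem 1, and let $n\ge r$ be the least integer with $cn^s>C_3m$. Then $n=O(\rho)$. Suppose that $x$ has depth at least $n+C_3$ and that $|v(x)|>C_3e^{an}\delta$. Theorem 1, applied on $x+\Lambda_n$, produces more than $C_3m$ pixels at which $|v|>C_3\delta$. This contradicts (A.7) and proves a).

The lower bound in b) is the case $\delta=0$. The upper bound follows from Theorem 1b), since each pixel belongs to a bounded number of stencils. ∎

*Proof of Theorem 3:* By (A.7) with $\delta=0$, the image $v$ has $O(m)$ nonzero values in $\Lambda_{0.9N}$. Collect all factors of the form $z^u-w$, and write
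$$P=P_0\prod_{j=1}^JL_j(z^{u_j}).$$
Here the $u_j$ are primitive and pairwise nonparallel, each $L_j$ is a nonconstant polynomial with $L_j(0)\ne0$, and $P_0$ has no blind line. The lines $\mathbb Ru_j$ are blind for $P$.

The function $g=\prod_jL_j(T^{u_j})v$ has $O(m)$ nonzero values in $\Lambda_{0.8N}$, and $P_0(T)g=0$ there. Either $P_0$ is a monomial, or its blind dimension is 2. In the second case, apply Theorem 1 on cubes of radius $\lfloor N/20\rfloor$. In both cases, $g=0$ on $\Lambda_{0.7N}$ if $c$ is small. If $J=0$, we are done.

Otherwise, note that $w$ is invertible modulo $L_j(w)$. For each $t\ge1$ there is therefore a polynomial $b_{j,t}$, of degree below $\deg L_j$, such that $L_j(w)$ divides $1-w^tb_{j,t}(w)$. Fix a small $\beta>0$. For $x\in\Lambda_{N/2}$ and integers $1\le t_j\le\beta N$, we obtain
$$\Big[\prod_j\big(1-T^{t_ju_j}\,b_{j,t_j}(T^{u_j})\big)v\Big](x)=0,$$
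since the left side is a combination of values of $g$ in $\Lambda_{0.7N}$.

Suppose that $v(x)\neq0$. Expanding the product shows that, for every choice of the $t_j$, there are a nonempty $I\subset\{1,\dots,J\}$ and integers $0\le o_j<\deg L_j$ with
$$v\Big(x+\sum_{j\in I}(t_j+o_j)u_j\Big)\ne0. \tag{A.8}$$

Choose the $t_j$ independently and uniformly. If $|I|\ge2$, condition on all but two of the $t_j$ with $j\in I$. The remaining pair determines the point in (A.8) injectively, so the event has probability $O(m/N^2)$. There are boundedly many choices of $I$ and the offsets. For small $c$, the events with $|I|\ge2$ thus have total probability below $\frac12$.

It follows that some event with $|I|=1$ has probability bounded below. One of the lines $x+\mathbb Ru_j$ then contains at least $c'N$ nonzero values of $v$ in $\Lambda_{0.9N}$, for a constant $c'>0$. Parallel lines are disjoint, so there are only $O(m/N)$ such lines. ∎

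*Proof of Theorem 4:* Put $v=\hat X-X^0$.

a) Since $\phi(1)=\frac12$, each of the two images has at most $2E$ cliques on which its difference exceeds $\Delta$ in modulus. Each has residual of norm at most $\sqrt{E/\lambda}$. Apply Theorem 2a) to $v$, with $m=4E$ and $\delta=2\Delta+2\sqrt{E/\lambda}$.

b) We have $\mathcal H(\hat X)\le m$. If $\mathcal K\hat X\neq Y$, the data term would be at least $\lambda/p^2>m$. Hence $v$ is invisible. Each discontinuity of $\hat X$ costs at least $\phi(1/\Delta)=1/(1+\Delta)$, so $v$ has at most $m'$ discontinuities. Now apply Theorem 2a), with $\delta=0$, and Theorem 3. ∎

*Verification of Example 1:* Each symbol is a product of Laurent polynomials in one coordinate. It has a factor $1+z_1+\dots+z_1^{p-1}$, with $p=3$ for the two Gaussian masks, $p=7$ for the uniform mask, and $p=30$ for the motion blur. Repeat the pattern $1,-1,0,\dots,0$ with period $p$ along one row, and put zero elsewhere. This image is invisible. Each period contributes three horizontal and four vertical discontinuities.

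*Verification of Example 2:* For a uniform mask on the lattice points of a convex polygon, a slice in a primitive direction $u$ is a monomial times $1+w+\dots+w^{\ell-1}$. Here $w=z^u$, and $\ell$ is the number of points in the slice. So the direction is blind exactly when all these numbers have a common divisor greater than one.

The rows of the square all have five points. The disk has slices of lengths 3 and 5 along each axis, and of lengths 2 and 3 along each diagonal. In every other direction it has a slice of length 1.

*Verification of Example 3:* A blind subspace $U$ has no slice consisting of a single point. The slice through the origin shows that some $e_i$ lies in $U$. Each $e_l\notin U$ must be congruent modulo $U$ to $\pm e_{l'}$ for some $l'\neq l$. Hence $\mathbb R^d/U$ has dimension at most $p=\lfloor(d-1)/2\rfloor$.

Equality is attained by the span of the vectors $e_{2i-1}-e_{2i}$, $i\le p$, and $e_l$, $l>2p$. Its slices all vanish when $z_{2i}=-z_{2i-1}$ for $i\le p$ and $1+\sum_{l>2p}(z_l+z_l^{-1})=0$.

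*Verification of Example 4:* The three points of the mask are not collinear, so every line has a one-point slice, and $s=2$. By Pascal's rule,
$$f(i,j)=(-1)^j\,2^{-(j+2N)}\binom{j+2N}{i+N}$$
is invisible on $\Lambda_N$. We have $f(0)\ge1/(2\sqrt N)$, while Hoeffding's inequality gives
$$|f(i,j)|\le\exp\big(-2(i-j/2)^2/(3N)\big).$$
Hence $|f|\ge e^{-t}f(0)$ only where $|i-j/2|=O\big(\sqrt{N(t+\log N)}\big)$.

## References

[1] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[3] P. Felzenszwalb, "Deconvolution with a box," arXiv:2407.11685, 2024.

[4] M. Nikolova, "Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares," *Multiscale Model. Simul.*, vol. 4, pp. 960–991, 2005.

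[5] L. Buhovsky, A. Logunov, E. Malinnikova, and M. Sodin, "A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant," *Duke Math. J.*, vol. 171, pp. 1349–1378, 2022.

[6] L. Li and L. Zhang, "Anderson–Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle," *Duke Math. J.*, vol. 171, pp. 327–415, 2022.

[7] A. Bou-Rabee, W. Cooperman, and S. Ganguly, "Unique continuation on planar graphs," arXiv:2309.13728, 2023.

[8] S. T. Krymskii, "On the lowest possible dimension of supports of solutions to the discrete Schrödinger equation," arXiv:2401.02800, 2024.

[9] L. Li, "Discrete unique continuation on simplex," arXiv:2608.02707, 2026.

[10] S. Liu, Y. Shi, and Z. Zhang, "Quantitative unique continuation on simplex and $\mathbb Z^n$," arXiv:2608.11602, 2026.

[11] Y. Wang, "Sparse supports of lattice eigenfunctions: Quantitative growth and algebraic rigidity," arXiv:2608.01673, 2026.

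[12] A. Bou-Rabee, "Stationary harmonic functions on lattices are constant," arXiv:2611.39828, 2026.

[13] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, pp. 196–220, 2015.

[14] M. N. Walsh, "The inverse sieve problem in high dimensions," *Duke Math. J.*, vol. 161, pp. 2001–2022, 2012.

[15] M. Laurent, "Équations diophantiennes exponentielles," *Invent. Math.*, vol. 78, pp. 299–327, 1984.

[16] J. Kari and M. Szabados, "An algebraic geometric approach to Nivat's conjecture," *Inform. Comput.*, vol. 271, 2020.

[17] P. Herva and J. Kari, "On the periodic decompositions of multidimensional configurations," arXiv:2409.14948, 2024.

[18] J. Kollár, "Sharp effective Nullstellensatz," *J. Amer. Math. Soc.*, vol. 1, pp. 963–975, 1988.
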